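# Coupling Functionals of Markov Chains with Random Walks: Three Cumulants and a Stationary Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a stationary, geometrically ergodic Markov chain and $f$ a bounded $\mathbb R^d$-valued function with nonsingular asymptotic covariance. We prove that the partial sums $S_n$ of the $f(X_i)$ can be written as $R_n+\Delta_n-\Delta_0$, where $R$ is a random walk with i.i.d. steps and $\Delta$ is a stationary sequence with an exponential moment. Tail inequalities for independent sums thus pass to the chain, at all times and under a single coupling, with an error that does not grow with $n$. Among nondegenerate step laws with an exponential moment, the admissible ones are exactly those whose first three cumulants equal the asymptotic cumulants of $S_n$. For the others, no coupling keeps $\mathbb E|S_n-R_n|$ bounded. In particular, $R$ can be Gaussian if and only if the third asymptotic cumulant vanishes. No atom or one-step minorization is required.

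*AMS subject classification:* Primary 60F17, 60J05; Secondary 60E15, 60K05.

*Keywords and phrases:* Probability inequalities, Markov chain, regenerative method, strong approximation, coupling.

## 1 Introduction

Let $X=(X_n)_{n\ge0}$ be a positive Harris recurrent Markov chain on a standard Borel space $E$, with transition probability $\Pi$ and stationary law $\mu$. For a Borel function $f:E\to\mathbb R^d$, put
$$S_n=\sum_{i=0}^{n-1}f(X_i).$$
When the chain has an atom, its path splits into i.i.d. cycles. Bertail and Clémençon [4] applied an Esscher transformation jointly to the sum and the length of a cycle, in order to extend the Bennett and Fuk–Nagaev inequalities to $S_n$. Bernstein inequalities were later obtained in [1] and [9], the latter keeping the asymptotic variance when the cycles are only one-dependent. In each case an inequality known for independent summands is proved again for the chain. The underlying question is how far the process $S$ itself is from a sum of independent variables.

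The best answers known to us come from strong approximation. Komlós, Major and Tusnády [8], and Zaitsev [21] in dimension $d$, couple a random walk with an exponential moment to a Brownian motion, with an error $O(\log n)$ up to time $n$. Merlevède and Rio [11] reach this rate for bounded real functions of geometrically ergodic chains under a one-step minorization. Bashtova and Shashkin [3] reach it for vector-valued processes with independent cycles. Polynomial rates under a multi-step minorization are given in [17], and the rate $o(n^\epsilon)$ for vector observables of hyperbolic systems in [23]. An error of order one is available at a single prescribed time $n$, by a coupling which depends on $n$. See [5], [18] for independent summands and [6], [22] for dependent ones.

We show that a single coupling can have an error of order one at every time, and we determine when. Under an exponential moment condition on the cycles, two functionals with nonsingular covariances differ by the increments of a stationary sequence with an exponential moment if and only if their first three asymptotic cumulants agree. In particular, every such functional is a random walk up to an error of this kind, at deterministic times. The logarithmic bound for the maximal error follows by a union bound. To our knowledge, the result is new even for the simple random walk and Brownian motion.

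The proof uses several existing ideas. The joint transform of cycle sum and cycle length appears in [15] and [4], and [11] replaces this pair by an auxiliary one. We also use the filling scheme of Rost [19], the flow method of Moser [13], and the dyadic decomposition of [8]. The gain from a vanishing third moment is known for one-dimensional quantile couplings [10]. Lemma 3 was suggested by the Bernoulli factories of Nacu and Peres [14].

Section 2 sets out the regenerative framework, states the theorem and derives it from three lemmas. These are proved in Section 3.

## 2 Coupling with Sums of Independent Variables

We write $\mathbb P_\nu$ and $\mathbb E_\nu$ when $X_0$ has law $\nu$. The norm $|\cdot|$ is Euclidean, $\langle\cdot,\cdot\rangle$ is bilinear, and $\hat q(z)=\int e^{\langle z,w\rangle}q(dw)$. A variable $Y$ *has an exponential moment* if $\mathbb Ee^{c|Y|}<\infty$ for some $c>0$. Positive constants $C,c$ may change from line to line and never depend on a time index. Two couplings with a common marginal are *glued* by making them conditionally independent given that marginal.

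Our assumption is the following.

**(R)** *There are a probability $\nu$, a randomized stopping time $\tau\ge1$ and constants $c_0,B>0$ such that, under $\mathbb P_\nu$, the state $X_\tau$ has law $\nu$ and is independent of $X_0$, and*
$$\mathbb E_\nu\Big[\exp\Big(c_0\sum_{i<\tau}(1+|f(X_i)|)\Big)\,\Big|\,X_\tau\Big]\le B\quad a.s.$$

It holds in three standard situations.

1. *The chain is aperiodic and geometrically ergodic, and $f$ is bounded.* By [12, Theorems 15.0.1 and 5.5.7], there is a small set $D$ whose return time has an exponential moment, uniformly over $D$. We may choose $m$, $\delta>0$ and $\nu$ carried by $D$ with $\Pi^m(x,\cdot)\ge\delta\nu$ on $D$. Perform Nummelin's splitting trials [16] on disjoint intervals of length $m$ starting in $D$, and let $\tau$ be the end of the first successful one. Then $\tau$ has an exponential moment, and $X_\tau\sim\nu$ is independent of $(X_0,\tau)$.
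2. *The chain has an accessible atom $A$, and the sum of $1+|f|$ over an excursion has an exponential moment.* Take $\nu=\Pi(a,\cdot)$ with $a\in A$, and $\tau=1+\inf\{n\ge0:X_n\in A\}$.
3. *The $X_i$ are i.i.d. and $f(X_0)$ has an exponential moment.* Take $\tau=1$.

Iterating $\tau$ cuts the path into cycles, whose initial states are i.i.d. With $\alpha=\mathbb E_\nu\tau$, we have the occupation formula $\alpha\mu=\mathbb E_\nu\sum_{i<\tau}\delta_{X_i}$. Let $Y_k$ be the sum of $f-\mu(f)$ over the $k$-th cycle. The usual asymptotic covariance [12, §17.3] is
$$\Sigma_f=\alpha^{-1}\,\mathbb E_\nu\big[Y_1Y_1^{\top}+Y_1Y_2^{\top}+Y_2Y_1^{\top}\big].$$
When it is nonsingular, the proof below shows that $n^{-1}\mathrm{Cov}_\mu(S_n)\to\Sigma_f$, and that the *third asymptotic cumulant*
$$\kappa_f(\theta)=\lim_{n\to\infty}n^{-1}\,\mathbb E_\mu\langle\theta,S_n-n\mu(f)\rangle^3 \tag{1}$$
exists. It is a cubic form in $\theta\in\mathbb R^d$.

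Any mean, any positive definite matrix $\Sigma$ and any cubic form $\kappa$ are the first three cumulants of a law with an exponential moment. Indeed, write $\kappa(\theta)=\sum_j\langle\theta,v_j\rangle^3$, and take independent Poisson variables $P_j$ of mean $L^{-3}$. Then $L\sum_jP_jv_j$ has third cumulant $\kappa$ and covariance $O(1/L)$. For large $L$, it remains to add an independent Gaussian vector. When $d=1$, a two-point law also works.

### 2.1 The regenerative approach

Assume (R) and $\mu(f)=0$. We first record a moment bound. Let $L_k$ be the sum of $1+|f|$ over the $k$-th cycle. Conditioning successively on the terminal states of the cycles gives $\mathbb E_\nu e^{c_0(L_1+\dots+L_r)}\le B^r$. A window of $r$ steps which starts in the first cycle is covered by the first $r$ cycles. Since $\nu\Pi^n\le\alpha\mu$, the occupation formula yields, with $c=c_0/2$,
$$\sup_n\mathbb E_\nu\exp\Big(c\sum_{i=n}^{n+r-1}|f(X_i)|\Big)\le\mathbb E_\nu\big[\tau e^{c(L_1+\dots+L_r)}\big]\le c^{-1}B^r. \tag{2}$$

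We now treat time as an additional coordinate. Put $W=(S_\tau,\tau)\in\mathbb R^{d+1}$, and let $W_k$ be the same vector for the $k$-th cycle. For $z=(\theta,\zeta)\in\mathbb C^d\times\mathbb C$, define an operator on $L^\infty(\nu)$ by
$$Q_zh(y)=\mathbb E_\nu\big[h(X_0)e^{\langle z,W\rangle}\mid X_\tau=y\big].$$
By (R), the map $z\mapsto Q_z$ is bounded and holomorphic on $\{|\mathrm{Re}\,z|<c_0/2\}$, and $Q_0h=\nu(h)\mathbf 1$. For small $z$, set
$$h_z=\sum_{k\ge0}(Q_z-Q_0)^k\mathbf 1,\qquad \chi(z)=\nu(h_z)-1=\sum_{k\ge1}\mathbb E_\nu\prod_{i=1}^k\big(e^{\langle z,W_i\rangle}-1\big).$$
Then
$$(Q_z-I)h_z=\chi(z)\mathbf 1. \tag{3}$$
The terms $k=1,2$ give
$$\chi(z)=\alpha\zeta+\tfrac\alpha2\langle\theta,\Sigma_f\theta\rangle+O(|\theta||\zeta|+|\zeta|^2+|\theta|^3).$$
By the implicit function theorem, the zero set of $\chi$ near $0$ is the hypersurface $\zeta=-\Lambda(\theta)$. Here $\Lambda$ is holomorphic, real on real vectors, and
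$$\Lambda(\theta)=\tfrac12\langle\theta,\Sigma_f\theta\rangle+O(|\theta|^3).$$
For an i.i.d. sequence, $\Lambda$ is the log-Laplace transform of a step.

The method has three parts. We build a smooth random walk in $\mathbb R^{d+1}$ whose transform equals $1$ on this hypersurface. We show that the graph of $S$ follows any such walk with an error of order one. Finally, we deform the smooth walk so as to change the Taylor coefficients of $\Lambda$ of order four and higher.

### 2.2 Main result

**Theorem 1** *Let $(X,f)$ and $(\tilde X,\tilde f)$ satisfy (R), with $f$ and $\tilde f$ valued in $\mathbb R^d$. Assume that $\Sigma_f$ and $\Sigma_{\tilde f}$ are nonsingular and that both chains are stationary. The following assertions are equivalent.*

*(i) $\mu(f)=\tilde\mu(\tilde f)$, $\ \Sigma_f=\Sigma_{\tilde f}$ and $\kappa_f=\kappa_{\tilde f}$.*

*(ii) The chains can be coupled so that $\sup_n\mathbb E|S_n-\tilde S_n|<\infty$.*

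*(iii) There is a stationary sequence $(X_n,\tilde X_n,\Delta_n)_{n\ge0}$, whose first two components have the laws of the two chains, such that $\Delta_0$ has an exponential moment and*
$$S_n-\tilde S_n=\Delta_n-\Delta_0\qquad\text{for all }n\ge0.$$

**Corollary 2** *Let $(X,f)$ satisfy (R), with $X$ stationary and $\Sigma_f$ nonsingular. Let $\xi_0,\xi_1,\dots$ be i.i.d., with an exponential moment and with first three cumulants $\mu(f),\Sigma_f,\kappa_f$. Put $R_n=\sum_{i<n}\xi_i$. There is one coupling of $X$ and $\xi$ under which, for all $n\ge1$, $y\ge0$ and all real weights $a_0,\dots,a_{n-1}$,*
$$\mathbb P(|S_n-R_n|>y)\le Ce^{-cy}, \tag{4}$$
$$\mathbb P\Big(\Big|\sum_{i<n}a_i\big(f(X_i)-\xi_i\big)\Big|>y\sum_{i=0}^n|a_i-a_{i-1}|\Big)\le Ce^{-cy}, \tag{5}$$
$$\mathbb P\Big(\max_{k\le n}|S_k-R_k|>y\Big)\le Cne^{-cy}, \tag{6}$$
*where $a_{-1}=a_n=0$ and the constants do not depend on the weights.*

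The corollary follows from (iii), applied with $\tilde X=\xi$. The sum in (5) equals $\sum_{i=0}^n(a_{i-1}-a_i)\Delta_i$, so Jensen's inequality gives (5). Constant weights give (4), and a union bound gives (6).

**Remark 1** (ON TAIL BOUNDS) For $d=1$, take $\xi_0$ two-valued. By (4), for all $n$, $x$ and $y\ge 0$,
$$\mathbb P(R_n\ge x+y)-Ce^{-cy}\le\mathbb P_\mu(S_n\ge x)\le\mathbb P(R_n\ge x-y)+Ce^{-cy}.$$
The tails of the chain are thus enclosed between binomial tails with the exact asymptotic variance. Bennett's inequality, its refinement by Talagrand [20] and the classical lower bounds can all be inserted directly. Gluing (6) to the couplings of [8] and [21] also gives the Gaussian approximation with error $O(\log n)$, without a one-step minorization.

**Remark 2** (ON THE THIRD CUMULANT) Under the assumptions of Corollary 2, $S$ can be coupled to a Brownian motion with drift, with an error bounded in $L^1$, if and only if $\kappa_f=0$. In that case a bounded exponential moment can be achieved. This holds for the simple random walk and fails for the Poisson process. Heuristically, a mismatch in the cumulant of order $k$ costs $L^{(3-k)/2}$ at each dyadic time scale $L$, and these costs are summable exactly when $k\ge4$.

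**Remark 3** (ON SHARPNESS AND CONSTANTS) In general $\Delta_0$ cannot have exponential moments of all orders. If it did for the Gaussian and simple random walks, Hölder's inequality would give $\theta^2/2\le p^{-1}\log\cosh(p\theta)$ for all $p>1$, which is false. This is the obstruction behind Bártfai's theorem [2]. Our constants depend on the processes and are not explicit. The coupling need not be adapted to the past of the chains.

**Proof of Theorem 1.** Steps 1 to 4 establish (iii) when the means agree, the covariances agree, and
$$\Lambda(\theta)-\tilde\Lambda(\theta)=O(|\theta|^4). \tag{7}$$
In these steps we center the functions and apply a common linear map, so that $\Sigma_f=\Sigma_{\tilde f}=I$. Step 5 identifies the cubic term of $\Lambda$ and proves the converse.

**Step 1: two smooth walks.** For a real power series $F(t)=\sum_\beta F_\beta t^\beta$ in $d$ variables, write $\|F\|_r=\sum_\beta|F_\beta|r^{|\beta|}$. The next lemma says that every series close to $1$ is the Laplace transform of a Gaussian mixture, provided negative variances are allowed.

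**Lemma 3** (MIXTURES WITH NEGATIVE VARIANCES) *There are $a\in(0,1)$ and $r_0\ge2$, depending only on $d$, with the following property. If $F(0)=1$ and $\|F-1\|_{r_0}<a$, there is a random pair $(Z,J)\in\mathbb R^d\times\{0,1,\dots\}$, with an exponential moment and with $\mathbb EJ<1$, such that*
$$F(t)=\mathbb E\exp\big(\langle t,Z\rangle-J|t|^2/2\big)\qquad(t\in\mathbb R^d,\ |t|<1).$$

Consider the density
$$p(x)=\prod_{j=1}^d\frac1{2\gamma\cosh(\pi x_j/2\gamma)},\qquad\text{for which}\qquad\frac1{\hat p(t)}=\prod_{j=1}^d\cos(\gamma t_j).$$
Fix $\gamma>0$ so small that $\|1/\hat p-1\|_{r_0}<a$. Each derivative of $p$ is bounded by a constant times $p$. Fix $\delta>0$ with $\delta|\partial^\beta p|\le p/2$ whenever $|\beta|=4$.

A *label* is a pair $\ell=(\beta,\varepsilon)$ with $|\beta|=4$ and $\varepsilon=\pm1$. Let $2b$ be the number of labels. For $s\in[-1,1]$, define the probability densities
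$$p_{\ell,s}=p+s\varepsilon\delta\,\partial^\beta p,\qquad \hat p_{\ell,s}(t)=\hat p(t)\,(1+s\varepsilon\delta t^\beta).$$

For a large integer $m$, put $t=\sqrt m\,\theta$ and
$$\lambda(t)=\exp\big(m\Lambda(\theta)-\Lambda(\theta)^2/2\big),\qquad u(t)=\lambda(t)\,e^{-\langle t,t\rangle/2}/\hat p(t).$$
Define $\tilde\lambda$ and $\tilde u$ from $\tilde\Lambda$ in the same way. As $m\to\infty$, both $u$ and $\tilde u$ converge to $1/\hat p$ uniformly on compact subsets of $\mathbb C^d$, hence in $\|\cdot\|_{r_0}$.

By (7), the series $u-\tilde u$ has no term of degree less than four. Grouping its monomials gives $u-\tilde u=\sum_{|\beta|=4}t^\beta v_\beta$, with $\|v_\beta\|_{r_0}\to0$. Set
$$F_\ell=\frac{u+\tilde u}2+\frac{\varepsilon b}{2\delta}\,v_\beta .$$
Then
$$\frac1{2b}\sum_\ell F_\ell(t)\,(1+s\varepsilon\delta t^\beta)=\frac{1+s}2\,u(t)+\frac{1-s}2\,\tilde u(t). \tag{8}$$
Fix $m$ so large that $F_\ell(0)>0$ and Lemma 3 applies to $F_\ell/F_\ell(0)$ for every label.

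Let $(\ell_i,Z_i,J_i)_{i\ge1}$ be i.i.d. triples, which we call the *environment*. The label $\ell$ has probability $F_\ell(0)/2b$; these numbers sum to $1$ by (8). Given the label, $(Z_i,J_i)$ has the law that Lemma 3 associates with $F_\ell/F_\ell(0)$. Given the environment, let $M_1,M_2,\dots$ be independent *marks* with densities $p_{\ell_i,1}$. By (8), for small real $t$,
$$\mathbb E\exp\big(\langle t,Z_1+M_1\rangle+(1-J_1)|t|^2/2\big)=\lambda(t). \tag{9}$$

The walk $\sum_{i\le n}(1-J_i)$ has integer steps at most $1$ and positive drift. Let $n_j$ be the time at which it first hits $j$, with $n_0=0$. Chernoff's bound shows that $n_1$ has an exponential moment. Take standard Gaussian variables $\mathcal N_j\in\mathbb R^d$ and $\mathcal N_i'\in\mathbb R$, independent of each other and of everything else, and define
$$V_j=\Big(\sqrt m\,\Big[\mathcal N_j+\sum_{n_{j-1}<i\le n_j}(Z_i+M_i)\Big],\ \sum_{n_{j-1}<i\le n_j}(m+\mathcal N_i')\Big).$$
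These vectors are i.i.d. Their law $q$ has an exponential moment and a nondegenerate Gaussian convolution factor, namely the law of $(\sqrt m\,\mathcal N_1,\mathcal N_1')$. Its last coordinate has mean $\alpha_q=m\,\mathbb En_1>0$.

Integrating out the Gaussian variables gives, for small real $\theta$,
$$\hat q(\theta,-\Lambda(\theta))=\mathbb E\Big[\lambda(t)^{-n_1}\exp\Big(\sum_{i\le n_1}\langle t,Z_i+M_i\rangle+|t|^2/2\Big)\Big].$$
Since $\sum_{i\le n_1}(1-J_i)=1$, the right side is the probability of $\{n_1<\infty\}$ after the Esscher transformation defined by (9). For small $t$ the transformed drift is still positive. Therefore
$$\hat q(\theta,-\Lambda(\theta))=1. \tag{10}$$

Use the same environment and the same Gaussian variables with marks $\tilde M_i$ of densities $p_{\ell_i,-1}$. This gives i.i.d. vectors $\tilde V_j$, whose law $\tilde q$ has the same properties with $\tilde\Lambda$ in place of $\Lambda$.

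**Step 2: coupling the marks.**

**Lemma 4** (A DYADIC FLOW) *For every $n$ and every deterministic sequence of labels, the laws $\bigotimes_{i\le n}p_{\ell_i,1}$ and $\bigotimes_{i\le n}p_{\ell_i,-1}$ have a coupling $(M,\tilde M)$ such that*
$$\max_{k\le n}\ \mathbb E\exp\Big(c\,\Big|\sum_{i\le k}(M_i-\tilde M_i)\Big|\Big)\le C .$$
*The constants depend only on $d,\gamma,\delta$.*

Apply this lemma, given the labels, to the first $n$ marks, and take the later marks conditionally independent. Let $n\to\infty$ along a subsequence on which the law of $(\ell,M,\tilde M)$ converges weakly. The laws of $(\ell,M)$ and $(\ell,\tilde M)$ do not depend on $n$. The bound passes to the limit when tested against nonnegative functions of finitely many labels, so it holds conditionally on $\ell$ for every $k$.

Take the rest of the environment conditionally independent of the marks, given $\ell$. The bound can then be used at $k=n_j$, because $n_j$ depends only on the environment. We obtain
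$$\sup_j\ \mathbb E\exp\Big(c\,\Big|\sum_{i\le j}(V_i-\tilde V_i)\Big|\Big)<\infty. \tag{11}$$

**Step 3: embedding the smooth walks.**

**Lemma 5** (REGENERATION WITH NOISE) *Assume (R) and $\mu(f)=0$. Let $q$ be a law on $\mathbb R^{d+1}$ with an exponential moment and a nondegenerate Gaussian convolution factor. Assume that its last coordinate has mean $\alpha_q>0$ and that (10) holds for small real $\theta$. Then the chain started from $\nu$ can be constructed together with integer random times $0=T_0\le T_1\le\cdots$, i.i.d. vectors $V_j$ of law $q$, and identically distributed vectors $\Gamma_j$ with an exponential moment, such that*
$$(S_{T_j},T_j)=V_1+\dots+V_j+\Gamma_j-\Gamma_0\qquad(j\ge0). \tag{12}$$

Apply the lemma to $(X,q)$ and to $(\tilde X,\tilde q)$, and glue both constructions to the coupling of Step 2. Put
$$\Theta_j=(T_j-T_{j-1})+|T_j-\tilde T_j|+|S_{T_j}-\tilde S_{\tilde T_j}|.$$
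By (11), (12) and Hölder's inequality,
$$\sup_j\mathbb Ee^{c\Theta_j}<\infty. \tag{13}$$
Moreover, (12) shows that $T_j/j\to\alpha_q$ in probability.

**Step 4: deterministic times and stationarity.** For $n\ge0$, let $j(n)$ be the index $j$ with $T_{j-1}\le n<T_j$. If $\Theta_{j(n)}\le x$, then $T_{j(n)}$ and $\tilde T_{j(n)}$ are both within $x$ of $n$. Hence
$$|S_n-\tilde S_n|\le x+\sum_{i\ge0,\ |i-n|\le x}\big(|f(X_i)|+|\tilde f(\tilde X_i)|\big).$$
By (2), for a large constant $K$ and all $x\ge1$, the last sum exceeds $Kx$ with probability at most $Ce^{-x}$.

Each index $j$ equals $j(n)$ for at most $\Theta_j$ values of $n$. With $N'=\lceil2N/\alpha_q\rceil$, it follows that
$$\frac1N\sum_{n<N}\mathbb P(\Theta_{j(n)}>x)\le\mathbb P(T_{N'}<N)+\frac1N\sum_{j\le N'}\mathbb E\big[\Theta_j\mathbb I_{\{\Theta_j>x\}}\big].$$
The first term on the right tends to $0$, and the second is at most $Ce^{-cx}$ by (13). Thus
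$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb P(|S_n-\tilde S_n|>x)\le Ce^{-cx}. \tag{14}$$

Give the state spaces Polish topologies which have the same Borel sets and make $f$ and $\tilde f$ continuous [7, Theorem 13.11]. Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of everything else. Consider the law of
$$\big(X_{U+i},\ \tilde X_{U+i},\ S_{U+i}-\tilde S_{U+i}\big)_{i\ge0}.$$
The laws of the first two components converge in total variation to those of the stationary chains [12, Theorem 13.3.4]. Together with (14), this gives tightness as $N\to\infty$.

The shift changes these laws by $O(1/N)$ in total variation, so any weak limit $(X_i,\tilde X_i,\Delta_i)_{i\ge0}$ is stationary. The relation $\Delta_{i+1}-\Delta_i=f(X_i)-\tilde f(\tilde X_i)$ is closed and passes to the limit. Finally, (14) gives $\mathbb P(|\Delta_0|>x)\le Ce^{-cx}$. This proves (iii) under (7).

**Step 5: the third cumulant.** Let $(\xi_n,\Delta_n)$ be stationary, with $\xi$ i.i.d. and centered and $\Delta_0$ integrable. Put $R_n=\sum_{i<n}\xi_i$. We claim that, for bounded Lipschitz $g$,
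$$\mathbb E\big[g(R_n/\sqrt n)\,(\Delta_n-\Delta_0)\big]\to0. \tag{15}$$
For fixed $k$, shifting time by $k$ changes $R_n/\sqrt n$ by a quantity which tends to $0$ in probability. By stationarity and uniform integrability, the expression in (15) therefore equals
$$\mathbb E\big[g(R_n/\sqrt n)(\Delta_{n+k}-\Delta_k)\big]+o(1).$$
Average over $k<K$. The upper limit of the norm of (15) is then at most
$$2\|g\|_\infty\,\mathbb E\Big|K^{-1}\sum_{k<K}\Delta_k-\bar\Delta\Big|,$$
where $\bar\Delta$ is the conditional expectation of $\Delta_0$ given the invariant $\sigma$-field. This tends to $0$ as $K\to\infty$ by the ergodic theorem, which proves (15). If $\xi_0$ and $\Delta_0$ have exponential moments, truncation extends (15) to quadratic $g$.

Now let $f$ be centered. Choose an i.i.d. sequence $\xi$, with an exponential moment, whose log-Laplace transform agrees with $\Lambda$ up to order three. Steps 1 to 4 give $S_n=R_n+\Delta_n-\Delta_0$. In particular $n^{-1}\mathrm{Cov}(S_n)\to\Sigma_f$, and
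$$\frac{\mathbb E\langle\theta,S_n\rangle^3}n=\mathbb E\langle\theta,\xi_0\rangle^3+3\,\mathbb E\Big[\frac{\langle\theta,R_n\rangle^2}{n}\langle\theta,\Delta_n-\Delta_0\rangle\Big]+O(n^{-1/2}).$$
By (15), the limit (1) exists and $\kappa_f/6$ is the cubic term of $\Lambda$. So (i) implies (7), and hence (iii). Clearly (iii) implies (ii).

Assume (ii). The means agree, and we may take them to be zero. Couple each chain to a random walk as above, and glue. We get walks $R$ and $\tilde R$, with cumulants $(0,\Sigma_f,\kappa_f)$ and $(0,\Sigma_{\tilde f},\kappa_{\tilde f})$, such that $\sup_n\mathbb E|R_n-\tilde R_n|<\infty$. The central limit theorem gives $\Sigma_f=\Sigma_{\tilde f}$.

The averaging of Step 4 turns this coupling into a stationary one, with $\tilde R_n-R_n=\Delta_n-\Delta_0$. Here $\Delta_0$ is integrable by Fatou's lemma. For $g(x)=e^{i\langle\theta,x\rangle}$, uniform integrability and (15) give
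$$\sqrt n\,\mathbb E\big[g(\tilde R_n/\sqrt n)-g(R_n/\sqrt n)\big]=i\,\mathbb E\big[g(R_n/\sqrt n)\langle\theta,\Delta_n-\Delta_0\rangle\big]+o(1)\to0.$$
Expanding the two characteristic functions shows that the left side tends to
$$\tfrac i6\big(\kappa_f(\theta)-\kappa_{\tilde f}(\theta)\big)\,e^{-\langle\theta,\Sigma_f\theta\rangle/2}.$$
Hence $\kappa_f=\kappa_{\tilde f}$, and (i) holds. $\square$

## 3 Technical Details - Proofs of Lemmas 3, 4 and 5

### 3.1 Proof of Lemma 3

The Laplace transform of a Brownian passage time gives, for $v,x>0$,
$$\int_0^\infty(2\pi u^3)^{-1/2}\exp\Big(-\frac{v^2}{2u}-\frac{x^2u}2\Big)\,du=\frac{e^{-vx}}v .$$
Differentiate at $v=1$, put $x=1-s$, and multiply by $-e^{1-s}/2$. This yields
$$1-\frac s2=\mathbb E\exp\big(s(U-1)-Us^2/2\big)\qquad(s<1), \tag{16}$$
where $U$ has density $(8\pi u^5)^{-1/2}e^{-(u-1)^2/(2u)}$ on $(0,\infty)$. Taking $s=0$ confirms that this is a probability density. It has an exponential moment.

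Fix a coordinate vector $\mathbf e_j$ and a sign $\varepsilon$. Put $J=\lceil U\rceil$. Given $U$, let $Z$ be Gaussian with mean $\varepsilon(1-U)\mathbf e_j$ and covariance $JI-U\mathbf e_j\mathbf e_j^\top$. By (16), this pair represents $1+\varepsilon t_j/2$ in the sense of the lemma. Choose $a\in(0,1)$ such that $B_1=\mathbb Ee^{a(|Z|+J)}$ is finite; by symmetry it does not depend on $j$ or $\varepsilon$. Set $r_0=2B_1$.

A sum of independent pairs represents the product of the corresponding functions, and a mixture represents their average. Write a monomial of degree $k\ge1$ as $t^\beta=t_{j_1}\cdots t_{j_k}$. Choose signs $\varepsilon_1,\dots,\varepsilon_k$ uniformly among those with a prescribed product $\varepsilon$. Then
$$\mathbb E\prod_{i=1}^k\big(1+\varepsilon_it_{j_i}/2\big)=1+\varepsilon\,2^{-k}t^\beta .$$
So this function is represented by a pair with $\mathbb Ee^{a(|Z|+J)}\le B_1^k$.

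For each $\beta\ne0$, use this pair, with $\varepsilon=\operatorname{sign}F_\beta$, with probability $2^{|\beta|}|F_\beta|$. These probabilities sum to at most $\|F-1\|_{r_0}<1$. With the remaining probability, take $(Z,J)=(0,0)$. The resulting pair represents $F$, and
$$a\,\mathbb EJ\le\mathbb Ee^{a(|Z|+J)}-1\le\sum_{\beta\ne0}|F_\beta|(2B_1)^{|\beta|}<a. \qquad\square$$

### 3.2 Proof of Lemma 4

Adding marks if necessary, assume that $n=2^K$. On $(\mathbb R^d)^n$, consider the densities
$$\pi_s(x)=\prod_{i\le n}p_{\ell_i,s}(x_i),\qquad s\in[-1,1].$$
Let $\pi_s^i$ be the same product with its $i$-th factor replaced by $p$. Then $\pi_s^i\le2\pi_s$, and
$$\partial_s\pi_s=\delta\sum_{i\le n}\varepsilon_i\,\nabla_i^{\beta_i}\pi_s^i, \tag{17}$$
where $\nabla_i$ is the gradient in $x_i$. We write (17) as a continuity equation whose velocity has small partial sums.

For a dyadic interval $I\subset\{1,\dots,n\}$, put $D_I=|I|^{-1}\sum_{i\in I}\nabla_i$. If $I$ has left and right halves $I^-$ and $I^+$, put $H_I=D_{I^-}-D_{I^+}$. Since $D_{I^\pm}-D_I=\mp H_I/2$, for $|\beta|=4$ we have
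$$D_{I^\pm}^\beta-D_I^\beta=\sum_{r=1}^dH_{I,r}\,P_r .$$
Here each $P_r$ is a homogeneous cubic polynomial in the components of $D_{I^-}$ and $D_{I^+}$, with coefficients bounded by an absolute constant.

Telescope $\nabla_i^{\beta_i}$ along the dyadic intervals containing $i$, up to $I_*=\{1,\dots,n\}$. Equation (17) becomes
$$\partial_s\pi_s=\langle D_{I_*},g_*\pi_s\rangle+\sum_{|I|\ge2}\langle H_I,g_I\pi_s\rangle. \tag{18}$$
Each component of $g_I$ is a sum over $i\in I$ of terms $\delta\varepsilon_i(P\pi_s^i)/\pi_s$, with $P$ a cubic polynomial as above. The same holds for $g_*$, with cubic polynomials in $D_{I_*}$.

Put $\sigma_I=D_I\log\pi_s$. Under $\pi_s$, this is an average of $|I|$ independent, centered, uniformly bounded vectors. The derivatives of $\log p_{\ell,s}$ of each positive order are bounded, uniformly in $\ell$ and $s$. Therefore
$$D_{I^\pm}\log\pi_s^i=\sigma_{I^\pm}+O(|I|^{-1}).$$
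Two such operators applied to $\log\pi_s^i$ give $O(|I|^{-1})$, and three give $O(|I|^{-2})$. Expand the third derivatives of $\exp(\log\pi_s^i)$, use $x/|I|\le x^3+|I|^{-3/2}$ for $x\ge0$, and sum over $i\in I$. We get
$$|g_I|\le C\big(|I|\,|\sigma_{I^-}|^3+|I|\,|\sigma_{I^+}|^3+|I|^{-1/2}\big),\qquad |g_*|\le C\big(n|\sigma_{I_*}|^3+1\big). \tag{19}$$

Let $\phi_I=\mathbb I_{I^-}/|I^-|-\mathbb I_{I^+}/|I^+|$. Equation (18) reads $\partial_s\pi_s+\operatorname{div}(v\pi_s)=0$, where
$$v_i=-\frac{g_*}n-\sum_{|I|\ge2}\phi_I(i)\,g_I .$$
For fixed $n$, this field is smooth and bounded, with bounded first derivatives. Its flow therefore transports $\pi_{-1}$ to $\pi_s$ for every $s$.

Fix $k\le n$. The partial sum $\sum_{i\le k}\phi_I(i)$ lies in $[0,1]$, and it vanishes unless $k\in I$. Let $\{k\}=I_0\subset I_1\subset\dots\subset I_K=I_*$ be the dyadic intervals containing $k$. Then
$$\Big|\sum_{i\le k}v_i\Big|\le|g_*|+\sum_{j=1}^K|g_{I_j}| .$$
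Put $A_0=I_0$, $A_j=I_j\setminus I_{j-1}$ and $y_j=2^{j/3}|\sigma_{A_j}|$. The $A_j$ are disjoint, so the $y_j$ are independent under $\pi_s$. Since $\sigma_{I_j}$ is the average of the $\sigma_{A_r}$, $r\le j$, with weights $|A_r|2^{-j}$,
$$2^{j/3}|\sigma_{I_j}|\le\sum_{r\le j}2^{-2(j-r)/3}\,y_r .$$
Young's convolution inequality in $\ell^3$ and (19) now give
$$\Big|\sum_{i\le k}v_i\Big|\le C\Big(1+\sum_{j=0}^Ky_j^3\Big). \tag{20}$$

By Hoeffding's inequality, the variables $\omega_j=2^{j/2}|\sigma_{A_j}|$ are uniformly sub-Gaussian. They also satisfy $\omega_j\le C2^{j/2}$, so that $y_j^3=2^{-j/2}\omega_j^3\le C\omega_j^2$. For small $c$, it follows that
$$\mathbb E_{\pi_s}e^{cy_j^3}\le1+c\,2^{-j/2}\,\mathbb E_{\pi_s}\big[\omega_j^3e^{cC\omega_j^2}\big]\le1+C2^{-j/2}.$$
The product of these bounds converges. By (20), $\sum_{i\le k}v_i$ has an exponential moment under $\pi_s$, uniformly in $k$, $n$, $s$ and the labels.

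Start the flow at time $-1$ from $\tilde M\sim\pi_{-1}$, and let $M$ be its position at time $1$. Then $\sum_{i\le k}(M_i-\tilde M_i)$ is the integral of $\sum_{i\le k}v_i$ along the flow, over $s\in[-1,1]$. Jensen's inequality in $s$ completes the proof. $\square$

### 3.3 Proof of Lemma 5

Let $\mathcal Q$ be the kernel on $E\times\mathbb R^{d+1}$ which runs one cycle from the state $x$ and sends $(x,w)$ to $(X_\tau,w+W)$. We identify densities with respect to $\nu(dx)\,dw$ with measures. Transforms and convolutions act on the variable $w$. The transform of $G\mathcal Q$ is then $Q_z\hat G(z)$.

We shall find a probability density $\rho$ and a finite positive density $G$ such that
$$\rho+G\mathcal Q=G+\rho*q. \tag{21}$$
The filling scheme will then turn this identity into a stopping rule.

*Solving the transformed equation.* Because $q$ has a Gaussian factor, there is $c_1>0$ such that, for small real $x$ and all real $y$,
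$$|\hat q(x+iy)|\le\hat q(x)\,e^{-c_1|y|^2}. \tag{22}$$
Identity (10) extends to small complex $\theta$, and $\partial_\zeta\hat q(0)=\alpha_q\ne0$. We can therefore choose $r\in(0,c_0/2)$ such that, on the ball $|z|<2r$:

- $\|Q_z-Q_0\|\le1/4$;
- $\chi$ vanishes on the hypersurface $\zeta=-\Lambda(\theta)$;
- $1-\hat q(z)$ is the product of $\zeta+\Lambda(\theta)$ and a holomorphic function without zeros.

Choose an integer $N$ with
$$e^{-c_1Nr^2}\sup_{|\mathrm{Re}\,z|<r}\|Q_z-Q_0\|\le1/4.$$
Then choose $r_1\in(0,r/2)$ so small that, for real $|x|\le2r_1$, (22) holds, $\hat q(x)^N\le2$ and $\hat q(x)e^{-c_1r^2}<1$.

On the tube $\mathcal T=\{|\mathrm{Re}\,z|<2r_1\}$ we have $|\hat q(z)|^N\|Q_z-Q_0\|\le1/2$. This follows from the choice of $r$ when $|\mathrm{Im}\,z|\le r$, and from the choice of $N$ otherwise. Hence
$$\Psi(z)=\sum_{k\ge0}\hat q(z)^{Nk}\,(Q_z-Q_0)^k\mathbf 1$$
is a bounded holomorphic map from $\mathcal T$ to $L^\infty(\nu)$, with $\Psi(0)=\mathbf 1$.

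At points of the hypersurface lying in both the ball and the tube, $\hat q=1$. There $\Psi(z)=h_z$, and $(I-Q_z)\Psi(z)=0$ by (3). For $|\mathrm{Im}\,z|\ge r$, the function $1-\hat q$ stays away from zero on $\mathcal T$. Consequently
$$\Phi(z)=\frac{(I-Q_z)\Psi(z)}{1-\hat q(z)}$$
is holomorphic on $\mathcal T$ and bounded on $\{|\mathrm{Re}\,z|\le r_1\}$.

Since $\Psi(z)=\mathbf 1+(Q_z-Q_0)\mathbf 1+O(|z|^2)$, we have
$$(I-Q_z)\Psi(z)=-Q_0(Q_z-Q_0)\mathbf 1+O(|z|^2).$$
Letting $z=(0,\zeta)\to0$ gives $\Phi(0)=(\alpha/\alpha_q)\mathbf 1$.

*Positivity.* Let $G_1$ and $\rho_1$ be the inverse Fourier transforms of $(\alpha_q/\alpha)\,\hat q\,\Psi$ and $(\alpha_q/\alpha)\,\hat q\,\Phi$. They are continuous maps from $\mathbb R^{d+1}$ to $L^\infty(\nu)$, and are real by conjugate symmetry. By (22), we may shift the contour to $\mathrm{Re}\,z=r_1w/|w|$. This gives
$$\|G_1(w)\|_\infty+\|\rho_1(w)\|_\infty\le Ce^{-r_1|w|}.$$
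Their integrals over $w$ are the constant functions $\alpha_q/\alpha$ and $1$.

Let $k_\eta$ be the probability density proportional to $e^{-\eta|w|}$. Put $G=G_1*k_\eta$ and $\rho=\rho_1*k_\eta$. Note that
$$|k_\eta(w-v)-k_\eta(w)|\le(e^{\eta|v|}-1)\,k_\eta(w).$$
By dominated convergence, as $\eta\to0$,
$$G/k_\eta\to\alpha_q/\alpha,\qquad \rho/k_\eta\to1,\qquad(\rho*q)/k_\eta\to1,$$
uniformly in $w$ and in the norm of $L^\infty(\nu)$. Fix $\eta$ so small that these three ratios lie between two positive constants, and take jointly measurable versions.

Now $\rho$ is a probability density whose first marginal is $\nu$ and whose second marginal has an exponential moment. By construction, $(1-\hat q)\hat\rho=(I-Q_z)\hat G$ on the imaginary axis. Uniqueness of Fourier transforms gives (21).

*The stopping rule.* Put
$$\psi=\frac{\rho*q}{G+\rho*q}.$$
After modification on a null set, $c\le\psi\le1-c$. Start from $(X_0,\Gamma_0)\sim\rho$ and run the kernel $\mathcal Q$. At each position $(x,w)$, including the initial one, stop with probability $\psi(x,w)$.

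The expected occupation measure $\mathsf m$, with the final position included, is finite and satisfies
$$\mathsf m=\rho+\big((1-\psi)\mathsf m\big)\mathcal Q .$$
This equation has only one finite solution, because its right side is a contraction in total variation. By (21), $G+\rho*q$ is a solution. The stopped position therefore has law $\psi\mathsf m=\rho*q$.

Let $T_1$ be the time elapsed for the chain when we stop. The pair $\big(X_{T_1},\ \Gamma_0+(S_{T_1},T_1)\big)$ has law $\rho*q$. Sampling from the conditional law given this pair, we can write
$$\Gamma_0+(S_{T_1},T_1)=V_1+\Gamma_1,$$
where $V_1\sim q$ is independent of $(X_{T_1},\Gamma_1)\sim\rho$.

Repeat the construction from $(X_{T_1},\Gamma_1)$ with fresh randomness. Everything that follows depends on the past only through this pair. Hence the $V_j$ are i.i.d., and the $\Gamma_j$ are identically distributed. The decisions use only the past and auxiliary randomness, and infinitely many cycles are run because $\psi\le1-c$. The concatenated cycles thus form the chain started from $\nu$. Summing the successive identities gives (12). $\square$
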